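# Do regret minimization and gradient equilibrium remain equivalent when dimension and memory are counted?

Claude

*Autonomous unpublished manuscript*

Lee et al. (2026) reduce gradient equilibrium (GEQ) in dimension $d$ to regret minimization (RM) in dimension $d$, and RM in dimension $d$ to GEQ in dimension $d+1$. A round trip therefore costs one dimension. We show that no deterministic reduction with small memory avoids this cost. The two families strictly interlace:

$$\mathrm{GEQ}_1\prec \mathrm{RM}_1\prec \mathrm{GEQ}_2\prec \mathrm{RM}_2\prec\cdots. \tag{1}$$

Some limit on memory is needed, since an unrestricted reduction can ignore its oracle and run gradient descent. All our results concern deterministic learners, Euclidean geometry, and an adaptive adversary with real-valued feedback.

- **A classification (Theorem 7).** Under finite-state black-box reductions, the games of choosing approach directions in conic Blackwell approachability (BA) are totally ordered by two integers. Either a memoryless reduction preserves the error up to a constant factor, or every finite-state reduction suffers linear error. This gives (1).
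- **The price of missing dimensions (Theorem 8).** If the oracle has $r$ fewer dimensions than Lee et al. use, the best $N$-state black-box reduction has long-run average error $\Theta(N^{-1/(2r)})$. This holds in both directions, with constants depending on the dimension.
- **An obstruction without black boxes (Theorem 9).** For fixed $d$, error of order $\sqrt T$ takes $d\log_2T+O(1)$ bits of memory in RM, and $(d-\frac12)\log_2T+O(1)$ bits in GEQ. Among the conic games, only GEQ has a half-integer coefficient.

**Earlier work.** Lee et al. build on the GEQ framework of Angelopoulos et al. (2025) and the conic lifting of Abernethy et al. (2011). Dann et al. (2024) study a different limitation of such reductions, namely whether they preserve the minimax rates of individual instances. Lehrer and Solan (2009) characterize which sets finite automata can approach, and Meron and Feder (2004) study finite-state prediction of binary sequences. For convex optimization to accuracy $\epsilon$, Woodworth and Srebro (2019) give a packing bound of about $d\log_2(1/\epsilon)$ bits, half of what we need for RM.

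Two of our tools are borrowed. Labeling memory states by boxes of possible sums comes from lower bounds for approximate counting (Ajtai et al., 2022; Wang, 2024). Mixing the cycles of a finite graph is standard in multidimensional mean-payoff games (Velner et al., 2015).

## 1 Preliminaries

Norms are Euclidean unless marked, $B_d$ is the unit ball of $\mathbb R^d$, and logarithms are in base 2.

### 1.1 The three games

In each game, the adversary moves after seeing the learner's decision.

- **$\mathrm{RM}_d$.** The learner plays $z_t\in B_d$ and receives $g_t\in B_d$. The error is $\max_{z\in B_d}\sum_{t\le T}\langle g_t,z_t-z\rangle$.
- **$\mathrm{GEQ}_d$.** The learner plays $\theta_t\in\mathbb R^d$ and receives $g_t\in B_d$ with $\langle g_t,\theta_t\rangle\ge0$. The error is $\|\sum_{t\le T}g_t\|$.
- **$\mathrm{BA}(C)$.** Here $C\subseteq\mathbb R^n$ is a closed convex cone with nonempty interior, and the target is its polar $C^\circ$. The learner plays $u_t\in C$ and receives $f_t\in B_n$ with $\langle f_t,u_t\rangle\le0$. The error is
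$$\operatorname{dist}\Big(\sum_{t\le T}f_t,\,C^\circ\Big)=\max_{u\in C\cap B_n}\Big\langle u,\sum_{t\le T}f_t\Big\rangle.$$

Feedback that obeys these constraints is *legal*.

The second game is GEQ with bound $L=1$ and restorative radius $h=0$, since each legal $g_t$ is the value at $\theta_t$ of the restorative field $\theta\mapsto g_t\mathbf 1\{\langle g_t,\theta\rangle\ge0\}$. The third is the game faced by the direction-selecting algorithm $\mathcal A_B'$ of Lee et al., when it knows only that payoffs are bounded and satisfy Blackwell's condition.

The *type* of $C$ is $(n,\ell)$, where $\ell=\dim(C\cap-C)$. Setting $f=-g$ identifies $\mathrm{GEQ}_d$ with $\mathrm{BA}(\mathbb R^d)$, of type $(d,d)$. The cone $K_d=\operatorname{cone}(\{1\}\times B_d)$ has type $(d+1,0)$.

### 1.2 Memory and reductions

An *$N$-state algorithm* has a fixed initial state $s_0\in\{1,\dots,N\}$. In round $t$ it plays $\pi_t(s_{t-1})$ and, on feedback $g_t$, moves to $s_t=\tau_t(s_{t-1},g_t)$. The maps are arbitrary and may depend on $t$ and $T$. The algorithm uses $\log N$ *bits*.

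An *$N$-state reduction* from $\mathrm{BA}(C)$ to $\mathrm{BA}(C')$ has a fixed initial state and arbitrary maps $\pi,\tau$ that do not depend on $t$ or $T$. A round that starts in state $s$ proceeds as follows:

1. the oracle proposes $v\in C'$;
2. the reduction plays $\pi(s,v)\in C$ and receives a legal $f$;
3. it computes $(s',f')=\tau(s,v,f)$, where $f'$ must be legal for $v$, sends $f'$ to the oracle, and moves to $s'$.

Reductions to or from RM are defined in the same way. An *oracle* is any deterministic algorithm, with unlimited memory, whose worst-case error is $O(\sqrt T)$. The *defect* of a reduction is the supremum, over oracles and adversaries, of $\limsup_T(\text{error at }T)/T$.

We write $P\preceq Q$ if some finite-state reduction from $P$ to $Q$ has defect zero, and $P\prec Q$ if moreover $Q\not\preceq P$. A one-state reduction is *memoryless*.

When $h=0$, all six algorithms of Lee et al. are memoryless reductions. It does not help a reduction to accept only GEQ oracles that can handle an unknown $h$. Their Algorithm 1 turns each of our oracles into such an oracle, and on legal feedback it only normalizes the decisions.

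### 1.3 Known results

We use three known facts. For the first two we include the formulas, which are needed later.

**Proposition 1** (Lee et al., 2026). *Let $C\subseteq\mathbb R^n$ be a closed convex cone, $\theta\in\mathbb R^n$, and $p=\Pi_C(\theta)$. For every $f\in B_n$ with $\langle f,p\rangle\le0$, there is $f'\in B_n$ with $\langle f',\theta\rangle\le0$ and $\langle u,f\rangle\le\langle u,f'\rangle$ for all $u\in C$.*

*Proof.* The vector $q=\theta-p$ lies in $C^\circ$ and is orthogonal to $p$. Take $f'=f-\max\{0,\langle f,q\rangle\}\,q/\|q\|^2$, or $f'=f$ if $q=0$. □

Call a learner *improper* if it may play anywhere in $\mathbb R^n$. By Proposition 1, it can be made to play in $C$ with no extra memory and no loss against any $u\in C$.

**Proposition 2** (Abernethy et al., 2011). *There are memoryless reductions in both directions between $\mathrm{RM}_d$ and $\mathrm{BA}(K_d)$, each losing at most a factor of 2 in worst-case error.*

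*Proof.* Given a direction $c(1,z)\in K_d$, play $z$, taking $z=0$ if $c=0$. Return $f=(\langle g,z\rangle,-g)/\sqrt2$. Then $\langle(1,y),f\rangle=\langle g,z-y\rangle/\sqrt2$ for all $y$.

Conversely, given $z$, play $(1,z)$. On legal feedback $f=(f_0,\tilde f)$, return $g=-\tilde f$. Then $\langle(1,y),f\rangle\le\langle g,z-y\rangle$ for all $y$. □

**Proposition 3** (Urysohn's inequality; see Schneider, 2014). *Let $A\subset\mathbb R^d$ be nonempty and bounded, and let $e$ be uniform on the unit sphere. Then*
$$\operatorname{mw}(A):=\mathbb E\sup_{g\in A}\langle g,e\rangle\ge\big(\operatorname{vol}(\overline{\operatorname{conv}}A)/\operatorname{vol}(B_d)\big)^{1/d}.$$

## 2 Memory bounds

### 2.1 Algorithms with few states

Fix $\epsilon\in(0,\frac12]$ and put $\rho=1/\epsilon$. An *$\epsilon$-net* is a maximal $\epsilon$-separated subset. Tracking a sum of norm at most $\rho$ to precision $\epsilon$ would take about $\epsilon^{-2d}$ states. Algorithm 1 saves a factor of $1/\epsilon$ by keeping an offset sum in a thin shell. When the offset sum is small, the algorithm reverses the usual gradient descent decision so that it cannot shrink further.

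> **Algorithm 1** GEQ in a shell
>
> **Require:** an $\epsilon$-net $\mathcal N$ of $\{x\in\mathbb R^d:\rho-1\le\|x\|\le\rho+1\}$, and $x_0\in\mathcal N$
>
> **for** $t=1,2,\dots$ **do**
> 1. Play $\theta_t=-x_{t-1}$ if $\|x_{t-1}\|\ge\rho$, and $\theta_t=x_{t-1}$ otherwise.
> 2. Receive $g_t$, and let $x_t$ be a point of $\mathcal N$ nearest to $x_{t-1}+g_t$.

For $C\ne\mathbb R^n$, the shell can be flattened to a sphere. Choose $w\in C$ with $-w\notin C$, and set $e=w+\Pi_C(-w)$. Then $e\neq0$, $e\in C$, and $-e\in C^\circ$. Algorithm 2 adds a step along $e$ to a projected update like that of Grand-Clément and Kroer (2021).

> **Algorithm 2** Conic BA on a sphere
>
> **Require:** $C\ne\mathbb R^n$, an $\epsilon$-net $\mathcal N$ of $\{x\in C:\|x\|=\rho\}$, and $x_0\in\mathcal N$
>
> **for** $t=1,2,\dots$ **do**
> 1. Play $x_{t-1}$ and receive $f_t$.
> 2. Set $y_t=\Pi_{\rho B_n}(\Pi_C(x_{t-1}+f_t))$, and choose $c_t\ge0$ with $\|y_t+c_te\|=\rho$.
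> 3. Let $x_t$ be a point of $\mathcal N$ nearest to $y_t+c_te$.

**Lemma 1.** *Both algorithms have error at most $3/\epsilon+3\epsilon T/2$ for every $T$. Algorithm 1 has at most $(8/\epsilon)^{2d-1}$ states. For $n\ge2$, Algorithm 2 has at most $(8/\epsilon)^{2n-2}$ states.*

*Proof.* Consider Algorithm 1 in state $x$. If $\|x\|\ge\rho$, then $\langle g,x\rangle\le0$, so
$$\rho-1\le\|x+g\|\le\sqrt{\|x\|^2+1}\le\rho+1+\epsilon/2.$$
Otherwise $\langle g,x\rangle\ge0$, so $\|x\|\le\|x+g\|\le\rho+1$. Each rounding therefore moves the point by at most $3\epsilon/2$. Telescoping bounds the error by $2(\rho+1)+3\epsilon T/2$. Comparing volumes gives
$$|\mathcal N|\le\big((\rho+2)^d-(\rho-2)^d\big)(2/\epsilon)^d\le4d(2\rho)^{2d-1}\le(8\rho)^{2d-1}.$$

In Algorithm 2, projection onto $C$ removes an element of $C^\circ$ and leaves a vector of norm at most $\rho+\epsilon/2$. Also $-c_te\in C^\circ$. Hence $f_t-(x_t-x_{t-1})$ is within $3\epsilon/2$ of $C^\circ$, and the error is at most $2\rho+3\epsilon T/2$. Finally,
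$$|\mathcal N|\le\big((\rho+\epsilon/2)^n-(\rho-\epsilon/2)^n\big)(2/\epsilon)^n\le2n(2\rho)^{2n-2}\le(8\rho)^{2n-2}.\qquad\square$$

### 2.2 A lower bound for RM

**Lemma 2.** *If an $N$-state algorithm for $\mathrm{RM}_d$ has worst-case error $R$ at horizon $T$, then $R\ge(T-1)N^{-1/(2d)}/64$.*

*Proof.* Consider a path of states with decisions $z_1,\dots,z_T$. Let $A_t$ be any nonempty set of gradients that all cause its $t$-th transition. Every choice of $g_t\in A_t$ produces the same decisions, so $\sum_t\sup_{g\in A_t}\langle g,z_t-z\rangle\le R$ for all $z\in B_d$. Put $z=y-e/2$ with $\|y\|\le\frac12$, and average over unit vectors $e$. This gives

$$\sum_{t=1}^T\Big(\inf_{g\in A_t}\langle g,z_t-y\rangle+\tfrac12\operatorname{mw}(A_t)\Big)\le R. \tag{2}$$

Let $\delta=N^{-1/(2d)}$, and let $n_t(y)$ count the states whose decision in round $t$ is within $\delta$ of $y$. For fixed $y$, we build a path one round at a time.

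Write $z_t-y=\|z_t-y\|\nu_t$ with $\|\nu_t\|=1$. Let $G_t$ be the ball of radius $\frac14$ about $\frac34\nu_t$. On $G_t$ we have $\langle g,z_t-y\rangle\ge\|z_t-y\|/2$. We always take $A_t\subseteq G_t$, so both parts of every term in (2) are nonnegative. For $t<T$ there are two cases.

- Some $g\in G_t$ leads to $\|z_{t+1}-y\|>\delta$. Take $A_t=\{g\}$. The infimum in round $t+1$ is then at least $\delta/2$.
- Otherwise, the successor state partitions $G_t$ into at most $n_{t+1}(y)$ cells. Their closed convex hulls cover $G_t$, so by Proposition 3 one cell $A_t$ has $\operatorname{mw}(A_t)\ge\frac14n_{t+1}(y)^{-1/d}$.

Take any singleton for $A_T$. We obtain
$$R\ge\sum_{t=2}^T\min\{\delta/2,\ \tfrac18n_t(y)^{-1/d}\}.$$
Now draw $y$ uniformly from $\frac12B_d$. Then $\mathbb E\,n_t(y)\le N(2\delta)^d=(2/\delta)^d$. With probability at least $\frac12$ we have $n_t(y)\le(4/\delta)^d$, in which case the $t$-th minimum is at least $\delta/32$. Taking expectations proves the claim. □

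**Lemma 3.** *Let $r\ge1$, $\sigma>0$, and let $A:\mathbb R^{r+1}\to\mathbb R^n$ be linear with $\|Ax\|\ge\sigma\|x\|$. Suppose an $N$-state BA algorithm, possibly improper, guarantees $\langle A(1,y),\sum_{t\le T}f_t\rangle\le R$ for all $y\in B_r$. Then $R\ge\sigma(T-1)N^{-1/(2r)}/91$.*

*Proof.* By Proposition 1, we may assume that its decisions lie in $AK_r$. When it proposes $cA(1,z)$, play $z$ in $\mathrm{RM}_r$ and return
$$f=\frac{\sigma}{\sqrt2}A(A^\top A)^{-1}(\langle g,z\rangle,-g).$$
Then $\|f\|\le1$ and $\langle A(1,y),f\rangle=\frac\sigma{\sqrt2}\langle g,z-y\rangle$. Thus $f$ is legal and the regret is at most $\sqrt2R/\sigma$. Apply Lemma 2. □

### 2.3 A lower bound for GEQ

For $\mathrm{GEQ}_d$, Lemma 3 gives only the exponent $2d-2$. To reach $2d-1$, we show that average error of order $\delta$ forces about $\delta^{-(d-1)}$ well-separated locations for the running sum. Near each location, the algorithm needs about $\delta^{-d}$ states.

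**Lemma 4.** *If an $N$-state algorithm for $\mathrm{GEQ}_d$ has worst-case error $R$ at horizon $T\ge1$, then*
$$R\ge\frac{T\,N^{-1/(2d-1)}}{2\cdot10^5\,d}.$$

*Proof.* **Step 1: a potential.** Let layer $t$ consist of the states reachable after $t$ legal rounds, with different layers regarded as disjoint. For a state $s$, let $Q(s)$ be the smallest closed axis-parallel box containing the gradient sums of all histories that lead to $s$. Let $x(s)$ be its center and $\omega(s)$ the sum of its half side lengths.

Zero feedback is always legal, so every partial sum has norm at most $R$. Hence $\omega(s)+\|x(s)\|_1\le dR$. If a legal $g$ leads from $s$ to $s'$, then $Q(s)+g\subseteq Q(s')$, and so

$$\|x(s')-x(s)-g\|\le\omega(s')-\omega(s). \tag{3}$$

For a unit vector $u$, define
$$F(s,u)=100\,\omega(s)-\langle u,x(s)\rangle,\qquad H_t(u)=\max_{s\text{ in layer }t}F(s,u).$$
Suppose $s$ is in layer $t<T$ and plays $\theta$ next. The maximum of $-\langle u,g\rangle$ over legal $g$ is $\Delta(s,u):=\operatorname{dist}(u,\mathbb R_+\theta)$. By (3),

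$$H_{t+1}(u)\ge F(s,u)+\Delta(s,u). \tag{4}$$

In particular, $0=H_0(u)\le\dots\le H_T(u)\le100dR$.

Set $\delta=800dR/T$ and $a=1/25$. If $\delta>a$, the lemma holds, so assume $\delta\le a$. Put $J=\lfloor a/\delta\rfloor$. Then $J\ge1/(50\delta)$, and $J\le T/2$ because $R\ge1$. Call $u$ *good at $t$* if
$$H_{t+1}(u)-H_t(u)\le\delta\qquad\text{and}\qquad H_{t+J}(u)-H_t(u)\le a.$$
For $t$ uniform on $\{0,\dots,T-J\}$, the two increments have means at most $\delta/4$ and $J\delta/4\le a/4$. By Markov's inequality, each $u$ is good with probability at least $\frac12$.

An $8\delta$-net of the unit sphere has at least $(8\delta)^{-(d-1)}$ points, since projecting its covering balls covers $B_{d-1}$. Fix a $t$ at which at least half of the net is good. For each good net point $u$, choose a state $s_u$ attaining $H_t(u)$.

**Step 2: the centers $x(s_u)$ are far apart.** Let $u\ne u'$ be good net points. By (4), $\Delta(s_u,u)\le\delta$. For unit $\theta$ we have $\|u-\theta\|\le2\operatorname{dist}(u,\mathbb R_+\theta)$. It follows that every state $s$, including one that plays zero, satisfies $\Delta(s,u)+\Delta(s,u')\ge\|u-u'\|/2$. Applying (4) to $s_u$ and $u'$ gives
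$$H_t(u')+\delta\ge H_t(u)+\langle u-u',x(s_u)\rangle+\tfrac12\|u-u'\|-\delta.$$
Adding the same inequality with $u$ and $u'$ exchanged yields
$$\langle u-u',\,x(s_{u'})-x(s_u)\rangle\ge\|u-u'\|-4\delta\ge\tfrac12\|u-u'\|.$$
Thus $\|x(s_u)-x(s_{u'})\|\ge\frac12$, and the balls of radius $5a$ about these centers are disjoint.

**Step 3: chasing a moving point.** Fix a good net point $u$ and a vector $\xi\in aB_d$. Put $x_0=x(s_u)$, $\gamma=a/J$, and
$$y_j=x_0+\xi+(3a+j\gamma)u\quad(0\le j\le J),\qquad q(w)=\|w\|-2\langle w,u\rangle.$$
Then $\|y_j-x_0\|\le5a$ and $q(y_0-x_0)\le0$. The function $q$ is 3-Lipschitz and satisfies $q(w+\gamma u)\le q(w)-\gamma$.

Starting from $s^0=s_u$, the adversary plays $J$ rounds. Write $s^j$ for the state after $j$ of them and $x_j$ for its center. In round $j$, if $q(y_j-x_{j-1})\le0$, the adversary *moves* by playing $g_j=y_j-x_{j-1}$. Otherwise it *waits* by playing $g_j=0$. Let $b_j=\|x_j-x_{j-1}-g_j\|$ and $\beta_j=b_1+\dots+b_j$.

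We check legality by induction. Suppose the first $j$ rounds are legal. The point $x_j$ is within $\beta_j$ of the target of the last move, or of $x_0$ if there has been no move. Hence $\|x_j-x_0\|\le5a+\beta_j$. By goodness and (3),

$$a\ge F(s^j,u)-H_t(u)\ge99\beta_j-5a. \tag{5}$$

Therefore $\beta_j\le6a/99<a/16$. If $j<J$, then (4), (5), and goodness give $\Delta(s^j,u)\le6a<\frac12$. The next decision is thus nonzero and within $30^\circ$ of $u$. Any nonzero $w$ with $q(w)\le0$ is within $60^\circ$ of $u$, so it has nonnegative inner product with that decision. Also $\|y_{j+1}-x_j\|\le10a+\beta_j<1$. The next round is therefore legal.

Now let $p_j=\max\{0,q(y_j-x_j)\}$, so that $p_0=0$. A move gives $\|y_j-x_j\|=b_j$, and hence $p_j\le3b_j$. A wait means that $0<q(y_j-x_{j-1})\le p_{j-1}-\gamma$, and hence $p_j\le p_{j-1}-\gamma+3b_j$.

Summing, there are at most $3\beta_J/\gamma$ waits. There are also at most $\beta_J/\gamma$ moves with $b_j>\gamma$. Since $4\beta_J/\gamma\le J/4$, we conclude that $\|y_j-x_j\|\le\gamma$ for at least $3J/4$ of the indices $j\in\{1,\dots,J\}$.

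**Step 4: counting.** Let $V_j$ be the union of the closed balls of radius $\gamma$ about the centers in layer $t+j$. This set does not depend on $u$ or $\xi$, and its volume is at most $N\gamma^d\operatorname{vol}(B_d)$. Integrating the conclusion of Step 3 over $\xi$ gives
$$\sum_{j=1}^J\operatorname{vol}\big(V_j\cap(x(s_u)+5aB_d)\big)\ge\tfrac34Ja^d\operatorname{vol}(B_d).$$
Sum over the good net points, using the disjointness from Step 2. Since $a/\gamma=J$,
$$N\ge\tfrac38(8\delta)^{-(d-1)}J^d\ge\tfrac38(50\delta)^{-(2d-1)}.$$
Substituting $\delta=800dR/T$ finishes the proof. □

## 3 Reductions

### 3.1 Linear certificates for black-box reductions

Fix an $N$-state reduction from $\mathrm{BA}(C)$ to $\mathrm{BA}(C')$ with defect $\epsilon^\star$, where $C\subseteq\mathbb R^n$ and $C'\subseteq\mathbb R^{n'}$. Although its maps may be discontinuous, we show that its correctness implies a family of linear inequalities.

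Form a directed multigraph on its states, with an edge labeled $(v,f,f')$ for every possible round. Choose a strongly connected component $\mathcal K$ that is reachable from the initial state and that no edge leaves. Let $M$ be the closed convex hull of the averages $(\bar f,\bar f')$ over cycles in $\mathcal K$ of length at most $N$. This set is nonempty and compact.

For $\eta\ge0$, call $w\in C'$ an *$\eta$-certificate* for $u\in C$ if
$$\langle u,\bar f\rangle\le\langle w,\bar f'\rangle+\eta\qquad\text{for all }(\bar f,\bar f')\in M.$$

**Lemma 5.** *For every $\eta>\epsilon^\star$, every $u\in C\cap B_n$ has an $\eta$-certificate.*

*Proof.* We first claim that if $\mu=(\bar f,\bar f')\in M$ and $\bar f'\in C'^\circ$, then $\operatorname{dist}(\bar f,C^\circ)\le\epsilon^\star$.

By Carathéodory's theorem, $\mu$ is a finite convex combination $\sum_i\lambda_i\mu_i$ of limits of cycle averages. Construct an infinite walk that first enters $\mathcal K$ and then proceeds in phases $j=1,2,\dots$. In phase $j$, for each $i$, it travels in at most $N$ steps to a cycle whose average is within $1/j$ of $\mu_i$. It goes around that cycle as many whole times as fit in $\lambda_ij$ steps.

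Phase $j$ has length $j+O(1)$, and its pairs $(f,f')$ sum to $j\mu+O(1)$. The first $T$ pairs of the walk therefore sum to $T\mu+O(\sqrt T)$.

Define an oracle that proposes the walk's vectors $v$ as long as its feedback matches the walk. After a mismatch, it starts Blackwell's algorithm afresh, playing the projection onto $C'$ of the subsequent feedback sum. That algorithm has error at most $\sqrt T$. Since $\bar f'\in C'^\circ$ and distance to a convex cone is subadditive, the oracle has worst-case error $O(\sqrt T)$.

Against the adversary that plays the walk's vectors $f$, the reduction follows the walk. Its error is $T\operatorname{dist}(\bar f,C^\circ)+O(\sqrt T)$, which proves the claim.

By the claim, $\operatorname{dist}(\bar f',C'^\circ)$ is positive on the compact subset of $M$ where $\langle u,\bar f\rangle\ge\eta$. So for large enough $\Lambda$,
$$\max_{M}\ \min_{w\in C'\cap\Lambda B_{n'}}\big(\langle u,\bar f\rangle-\langle w,\bar f'\rangle\big)=\max_M\big(\langle u,\bar f\rangle-\Lambda\operatorname{dist}(\bar f',C'^\circ)\big)\le\eta.$$
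The minimax theorem supplies the certificate. □

If many comparators share a certificate, the oracle cannot help to distinguish them, and the reduction must use its own memory. The next lemma makes this precise.

**Lemma 6.** *Let $u_1,\dots,u_m\in C\cap B_n$ have $\eta$-certificates $w_1,\dots,w_m$, and let $U$ and $W$ be the matrices with these columns. Suppose $\max_i|\langle\nu,u_i\rangle|\ge\gamma>0$ for every unit $\nu\in\mathbb R^n$. Let $E\subseteq\mathbb R^m$ be a subspace of dimension $r$, with $1\le r<n$, on which $\|Ue\|\ge\sigma\|e\|$ and $\|We\|\le\beta\|e\|$. Then*
$$\sigma N^{-1/(2r)}\le\Gamma(\beta+\eta),$$
*where $\Gamma$ depends only on $m$ and $\gamma$.*

*Proof.* Assume $\sigma>0$. Choose a unit $\nu$ orthogonal to $UE$, and an index $i$ with $|\langle\nu,u_i\rangle|\ge\gamma$. Let $\lambda$ be either the all-ones vector or that vector with its $i$-th entry raised to 2, chosen so that $|\langle\nu,U\lambda\rangle|\ge\gamma/2$.

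Define $A(c,e)=U(c\lambda+e)$ on $\mathbb R\times E$. Then
$$|c|\le\tfrac2\gamma\|A(c,e)\|,\qquad\sigma\|e\|\le\|A(c,e)\|+(m+1)|c|.$$
Since $\sigma\le\sqrt m$, the least singular value of $A$ is at least $\sigma/\Gamma_1$ for some $\Gamma_1=\Gamma_1(m,\gamma)$.

Start the reduction in $\mathcal K$ and hold the oracle's proposal fixed at $v=W\lambda\in C'$. The result is an $N$-state algorithm for $\mathrm{BA}(C)$. For $e\in E$ with $\|e\|\le1$, the weights $\lambda+e$ are nonnegative and sum to at most $2m+1$. Combine the certificates with these weights. On any cycle of this algorithm of length at most $N$,
$$\langle A(1,e),\bar f\rangle\le\langle v,\bar f'\rangle+\langle We,\bar f'\rangle+(2m+1)\eta\le\beta+(2m+1)\eta,$$
because every $f'$ is legal for $v$.

Any walk splits into such cycles and fewer than $N$ other edges. The algorithm therefore guarantees
$$\Big\langle A(1,e),\sum_{t\le T}f_t\Big\rangle\le T\big(\beta+(2m+1)\eta\big)+(2m+1)N.$$
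Apply Lemma 3 and let $T\to\infty$. □

### 3.2 GEQ and RM interlace

We can now prove the three theorems.

**Theorem 7.** *Let $C$ and $C'$ have types $(n,\ell)$ and $(n',\ell')$.*

1. *If $n<n'$, or if $n=n'$ and $\ell\le\ell'$, there is a memoryless reduction from $\mathrm{BA}(C)$ to $\mathrm{BA}(C')$ whose error is at most a constant times the oracle's.*
2. *Otherwise, if $n\ge2$, every finite-state reduction from $\mathrm{BA}(C)$ to $\mathrm{BA}(C')$ has positive defect.*

*In particular, $\mathrm{GEQ}_d\prec\mathrm{RM}_d\prec\mathrm{GEQ}_{d+1}$ for every $d\ge1$.*

*Proof.* For part 1, we find a linear map $A$ and a constant $\Lambda$ such that every $u\in C\cap B_n$ equals $Aw$ for some $w\in C'\cap\Lambda B_{n'}$.

If $n<n'$, take a surjection $A$ whose kernel contains an interior point $p$ of $C'$. Then $w=A^+u+cp$ works for a large constant $c$, where $A^+$ is a linear right inverse.

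If $n=n'$, let $L=C\cap-C$, and choose an $\ell$-dimensional subspace $L'\subseteq C'$. The cone $C\cap L^\perp$ contains no line, so an invertible linear map squeezes it into an arbitrarily thin circular cone. Such a cone fits inside $C'\cap L'^\perp$, which has interior in $L'^\perp$. Also mapping $L$ onto $L'$ gives an invertible map from $C$ into $C'$. Let $A$ be its inverse.

Given the proposal $v$, play $Av$ and return $f'=A^\top f/\|A\|$. This feedback is legal, and $\langle Aw,\sum f_t\rangle=\|A\|\langle w,\sum f_t'\rangle$. Proposition 1 moves the decisions into $C$.

For part 2, suppose the defect is zero. Fix a basis of unit vectors in $C$, with matrix $U_0$, and let $W_0$ be a matrix of $\eta$-certificates for them. Let $w$ be an $\eta$-certificate for any $u\in C\cap B_n$. Applying Lemma 6 to these $n+1$ pairs with $r=1$ gives

$$\|U_0x-cu\|\le\Gamma'\big(\|W_0x-cw\|+\eta\|x\|+\eta|c|\big)\qquad(x\in\mathbb R^n,\ c\in\mathbb R), \tag{6}$$

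where $\Gamma'$ depends only on $U_0$ and $N$.

Choose $\eta>0$ so small that $\Gamma'\eta\|x\|\le\frac12\|U_0x\|$ for all $x$. Certificates exist by Lemma 5. Taking $c=0$ in (6) shows that $W_0$ is injective, so $n\le n'$.

Suppose $n=n'$. Taking $c=1$ and $x=W_0^{-1}w$ gives $\|U_0W_0^{-1}w\|\le2+2\Gamma'\eta$. The $\eta$-certificates for $u$ thus form a compact set. As $\eta$ decreases, these sets are nested and nonempty, so $u$ has a $0$-certificate.

Now use (6) with $\eta=0$ and $0$-certificates throughout. Again $W_0$ is invertible, and $u=U_0W_0^{-1}w$. Hence the invertible map $W_0U_0^{-1}$ sends $C$ into $C'$, which forces $\ell\le\ell'$. So defect zero implies the condition in part 1.

The last statement follows from Proposition 2 and the types $(d,d)$, $(d+1,0)$, and $(d+1,d+1)$. □

**Theorem 8.** *Let $1\le k\le d$ and $r=d+1-k$. The infimum of the defect over $N$-state reductions is $\Theta(N^{-1/(2r)})$, with constants depending only on $d$, both for reductions from $\mathrm{RM}_d$ to $\mathrm{GEQ}_k$ and for reductions from $\mathrm{GEQ}_{d+1}$ to $\mathrm{RM}_k$.*

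*Proof.* For the lower bounds, use Proposition 2 to pass to cones. In both cases $n=d+1>r$. Fix $\eta>\epsilon^\star$. We apply Lemma 6 with $\beta=0$, and with $m,\gamma,\sigma$ depending only on $d$.

If $C=K_d$ and $C'=\mathbb R^k$, let the $u_i$ be a fixed basis of unit vectors in $C$. Then $\dim\ker W\ge r$ and $U$ is invertible. Any $r$-dimensional $E\subseteq\ker W$ will do.

If $C=\mathbb R^{d+1}$ and $C'=K_k$, let the $u_i$ be the $d+2$ vertices of a regular simplex inscribed in the unit sphere. Then $\ker U=\mathbb R\mathbf 1$ and $\dim\ker W\ge r$. Choose an $r$-dimensional $E\subseteq\ker W$, taking $E\subseteq\mathbf 1^\perp$ if $W=0$. If $W\neq0$, its first row is nonnegative and nonzero. In either case, every $e\in E$ satisfies $\min_ie_i\le0\le\max_ie_i$. The unit vectors with this property form a compact set that misses $\ker U$, so $\sigma$ can be taken to depend only on $d$.

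Letting $\eta\downarrow\epsilon^\star$ proves both lower bounds.

For the upper bounds, we may assume $N\ge16^{2r}$. Lemma 1 with $\epsilon=8N^{-1/(2r)}$, together with Proposition 2, gives a time-independent $N$-state algorithm for $\mathrm{RM}_r$ with long-run average regret at most $3\epsilon$. Run it on the last $r$ coordinates.

For $\mathrm{GEQ}_{d+1}$, run the $\mathrm{RM}_k$ oracle on the other coordinates and play the concatenated decision $z_t$. Since $\langle g_t,z_t\rangle\ge0$, the GEQ error is at most the sum of the two regrets.

For $\mathrm{RM}_d$, use the $\mathrm{GEQ}_k$ oracle to solve RM on the other $k-1$ coordinates, if any, by Theorem 7. The concatenation $z_t$ has the required regret against $B_d$, but may leave $B_d$. The second conversion in Proposition 2 makes $(1,z_t)$ an improper learner for $K_d$. Propositions 1 and 2 then return the decisions to $B_d$ without adding states. □

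Finally, define $\kappa(\mathrm{GEQ}_d)=2d-1$ and $\kappa(\mathrm{RM}_d)=2d$. For $n\ge2$ and $C\ne\mathbb R^n$, define $\kappa(\mathrm{BA}(C))=2n-2$.

**Theorem 9.** *Let $P$ be one of these games, and let $9\sqrt T\le R\le T$. The least number of bits with which a deterministic algorithm for $P$ guarantees error at most $R$ at horizon $T$ is*
$$\kappa(P)\log(T/R)+O(1).$$
*The additive term is independent of $T$ and $R$. It is $O(d\log(2d))$ for $\mathrm{GEQ}_d$, is $O(d)$ for $\mathrm{RM}_d$, and depends only on $C$ for $\mathrm{BA}(C)$.*

*Proof.* Take $\epsilon=R/(6T)$ in Lemma 1, using Proposition 2 for RM. The error is at most $36T/R+R/2\le R$, and there are at most $(48T/R)^{\kappa(P)}$ states.

The lower bounds for RM and GEQ are Lemmas 2 and 4. For $\mathrm{BA}(C)$, choose an interior point $u_0$ of $C$ with norm $\frac12$, and identify $u_0^\perp$ with $\mathbb R^{n-1}$. Apply Lemma 3 to $A(c,y)=cu_0+\sigma y$, where $\sigma\in(0,\frac12]$ is small enough that $A(1,y)\in C$ for all $y\in B_{n-1}$. □

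**Corollary 10.** *Fix two of these games, $P$ and $Q$. Suppose that, for each $T$, a deterministic procedure turns every algorithm for $Q$ with error at most $9\sqrt T$ on runs of at most $T$ rounds into an algorithm for $P$ with error $O(\sqrt T)$ at horizon $T$. The procedure holds one copy of the given algorithm, which it may inspect, restart, or call repeatedly. It knows $t$ and $T$, and carries $b$ further bits between rounds. Then*
$$b\ge\tfrac12\big(\kappa(P)-\kappa(Q)\big)\log T-O(1).$$

*Proof.* Supply the algorithm from the proof of Theorem 9 with $R=9\sqrt T$. It does not use the round number, and it takes $\frac12\kappa(Q)\log T+O(1)$ bits. The combined algorithm for $P$ takes $b$ more bits. Apply the lower bound in Theorem 9. □

Since $\kappa(\mathrm{GEQ}_d)$ is odd and $\kappa(\mathrm{RM}_k)$ is even, they never coincide. For every choice of $d$ and $k$, a pair of such procedures between $\mathrm{GEQ}_d$ and $\mathrm{RM}_k$ needs at least $\frac12\log T-O(1)$ extra bits in one of the two directions.
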